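# The Price of Implicit Updates for Convex Sums of Non-Convex Losses: Step-Sizes, Mini-Batches, Leaders

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror Descent (MD) and Follow-the-Regularized-Leader (FTRL) keep their $T^{-1/2}$ stochastic rate when the linearized update is replaced by an implicit one. They also keep it when only the expected loss is convex. We show that they lose it when both changes are made, and we find the resulting rates for Euclidean regularizers and Lipschitz, weakly convex losses. Implicit MD, that is, the stochastic proximal point method, has worst-case error $\Theta(T^{-1/3})$. The lower bound needs only two losses in the plane, and holds for every order of the losses and every sequence of step-sizes. In high dimension, mini-batches do not help. For implicit FTRL the rate is $\Theta(1/\log T)$, even for smooth losses. We also determine the price of implicit MD for smooth losses and for strongly convex objectives.

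## 1 Introduction

Joulani, György and Szepesvári [7, 8] analyze adaptive MD and FTRL in a way that lets algorithmic ideas and assumptions on the losses be combined. Two of their applications concern us. In the first, the losses are convex, and the update uses the whole loss in place of its linearization. In the second, the update is linearized, and the losses are non-convex with a convex mean. We ask whether these two can be combined: *does an implicit update converge as fast as a gradient step when only the mean is convex?* It does not, however the regularizers are weighted (Table 1).

| Algorithm | Convex losses | Smooth losses, convex mean | Weakly convex losses, convex mean |
|---|---|---|---|
| Linearized MD / FTRL | $T^{-1/2}$ | $T^{-1/2}$ | $T^{-1/2}$ |
| Implicit MD | $T^{-1/2}$ | $(1+(\rho L)^{1/4})\,T^{-1/2}$ | $T^{-1/3}$ |
| Implicit FTRL | $T^{-1/2}$ | $1/\log T$ | $1/\log T$ |

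Table 1: Optimal worst-case error for large $T$. Smooth losses have curvature in $[-\rho,L]$. The four lower-right entries are proved here; Corollary 1 gives the parameter ranges.

For convex losses, implicit updates match gradient steps and are more stable (Kulis and Bartlett [9], Bertsekas [3], Asi and Duchi [2]; see also [11]), and they tolerate large mini-batches [14]. For weakly convex losses, Davis and Drusvyatskiy [4] prove the same $T^{-1/4}$ stationarity rate for both kinds of update, and Deng and Gao [5] extend this to mini-batches. Sekhari et al. [12] show that regularized empirical risk minimization can fail when only the mean is convex. Their result concerns a single minimization over the whole sample. We know of no earlier lower bound that separates the stochastic proximal point method from stochastic gradient descent on a convex objective.

The main contribution is the lower bounds. The idea is to give two losses a common narrow valley, whose banks carry ripples that cancel in the mean. Each loss pushes the iterate to a different bank. An implicit step reads the gradient where it lands, so it tends to meet the ripple with the same sign under both losses. The ripple then acts as a row of barriers, which only tiny steps can cross.

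We borrow three devices. One is to compare with a point part of the way to the optimum, as Fatkhullin et al. [6] do to obtain a $T^{-1/3}$ rate for gradient steps under hidden convexity. The others are the stability argument and the rare overfitting coordinate of Shalev-Shwartz et al. [13] (see also [12]).

We work in a real Hilbert space $\mathcal H$. We write $\Pi$ for the projection onto the feasible set, and $c,C$ for positive absolute constants. A function $F$ is *$\rho$-weakly convex* if $F+\frac\rho2\|\cdot\|^2$ is convex. An interval $[s,t]$ with $t<s$ is empty.

## 2 Problem setting: convex sums of non-convex losses

An instance consists of a closed convex set $\mathcal X\subset\mathcal H$ of diameter at most $D$, a point $x_1\in\mathcal X$, and i.i.d. losses $f_t=F(\cdot,\xi_t)$, $t=1,\dots,T$, with mean $f$. The *error* of $x$ is $f(x)-f(x^*)$, where $x^*$ minimizes $f$ over $\mathcal X$.

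**Assumption 1.** *The mean $f$ is $\mu$-strongly convex on $\mathcal X$. Unless stated otherwise, $\mu=0$.*

**Assumption 2.** *Each loss is $G$-Lipschitz and $\rho$-weakly convex on an open convex set containing $\mathcal X$, with $\rho>0$.*

**Assumption 3.** *Each loss has an $L$-Lipschitz gradient on $\mathcal X$, with $L\ge\rho$. We allow $L=\infty$, which imposes nothing.*

Linearized MD has expected error at most $GD/\sqrt T$ [7], and $2G^2/(\mu T)$ if $\mu>0$ [10]. Neither bound involves $\rho$ or $L$. The first is optimal: any estimator based on $T$ samples has expected error at least $cGD/\sqrt T$ for some distribution of the losses $\pm Gx$ on $[-D/2,D/2]$ [1]. The additional cost of implicit MD will be
$$\Delta_T=\min\left\{\Big(\frac{\rho G^2D^4}{T}\Big)^{1/3},\ \Big(\frac{GD^3\sqrt{\rho L}}{T}\Big)^{1/2}\right\}.$$
We also write $\kappa=\rho D/G$.

### 2.1 Regret decomposition

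The decomposition in [7] contains the Bregman divergence $-\mathcal B_{f_t}(x^*,x_t)$. Its expectation is non-positive for convex $f$, because $x_t$ is independent of $f_t$. For an implicit update the divergence is based at $x_{t+1}$, which depends on $f_t$, and this argument fails. We therefore bring the comparator closer. Given a vector $\hat g_t$, let
$$B_t(y)=f_t(y)-f_t(x_{t+1})-\langle\hat g_t,y-x_{t+1}\rangle .$$

**Lemma 1** (regret decomposition). *Let $x_t$ be independent of $\xi_t$, let $\theta\in(0,1]$, and put $u_t=(1-\theta)x_t+\theta x^*$. Then*
$$\mathbb E\Big[f(x_t)-f(x^*)+\tfrac{\mu(1-\theta)}2\|x_t-x^*\|^2\Big]\le\mathbb E\Big[\langle\hat g_t,x_t-x^*\rangle+\frac{B_t(x_t)-B_t(u_t)}\theta\Big].$$

*Proof.* The expression in the right-hand expectation equals $(f_t(x_t)-f_t(u_t))/\theta$. By independence, its mean is that of $(f(x_t)-f(u_t))/\theta$. Now bound $f(u_t)$ by Assumption 1. □

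## 3 The algorithms: implicit MD and implicit FTRL

Implicit MD with step-sizes $\eta_t>0$ selects
$$x_{t+1}\in\operatorname*{argmin}_{x\in\mathcal X}\ f_t(x)+\frac{\|x-x_t\|^2}{2\eta_t}.\tag{1}$$
Its *mini-batch* version splits the $T$ samples into batches of arbitrary sizes, and applies (1) to the average loss of each batch in turn.

Implicit FTRL uses proximal weights $\sigma_t\ge0$ and centered weights $\alpha_t\ge0$, with $\sigma_1+\alpha_1>0$. It selects
$$x_{t+1}\in\operatorname*{argmin}_{x\in\mathcal X}\ \sum_{s=1}^t\Big(f_s(x)+\frac{\sigma_s}2\|x-x_s\|^2+\frac{\alpha_s}2\|x-x_1\|^2\Big).\tag{2}$$
Let $\bar f_t$ be the average of $f_1,\dots,f_t$, and put
$$\lambda_t=\sum_{s\le t}(\sigma_s+\alpha_s),\qquad z_t=\lambda_t^{-1}\sum_{s\le t}(\sigma_sx_s+\alpha_sx_1)\in\mathcal X .$$
Then (2) is a step of the form (1) on $\bar f_t$, from the center $z_t$, with step-size $t/\lambda_t$. As in [7], we assume that the minimizers exist. We take them to be measurable.

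Without a bound on the negative curvature, (1) has no convergence rate at all.

**Proposition 1.** *For every $T$ there are two continuously differentiable, $15$-Lipschitz losses on $[-1,1]$ with a linear mean such that, from $x_1=0$ and for any step-sizes, the iterates $x_1,\dots,x_{T+1}$ of (1) have error at least $1/28$.*

*Proof.* Let $\delta$ be a power of two with $12\delta\,3^T\le1/2$. Let $\psi(x)=|x|\sin^3(\pi\log_2|x|)$ for $x\le-\delta$, and $\psi(x)=0$ otherwise. The losses are $-x/14\pm\psi(x)$.

Suppose that $\max\{3x_t,12\delta\}<u\le1$. For either sign, some $v\in[u/12,u/3]$ has $\pm\psi(-v)=-v$. The point $-v$ has loss $-13v/14<-u/14$, and it is no farther from $x_t$ than $u$ is. So $u$ is not a minimizer. Hence $x_{t+1}\le\max\{3x_t,12\delta\}$, and all these iterates are at most $1/2$. □

**Theorem 1** (upper bounds for implicit MD). *Under Assumptions 1–3, the following hold for (1).*

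*(a) With a suitable constant step-size, the average of $x_1,\dots,x_T$ has expected error at most $C(GD/\sqrt T+\Delta_T)$.*

*(b) Let $0<\mu\le\rho$, $T\ge(\rho/\mu)^2$ and $\eta_t=4/(\mu(t+1))$. The average with weights proportional to $t$ has expected error at most $C\rho G^2/(\mu^2T)$.*

*Proof.* Adding $\frac\rho2\|x-x_{t+1}\|^2$ makes the objective in (1) convex, and $x_{t+1}$ still minimizes it. The optimality condition gives a vector $\hat g_t$ with
$$\|\hat g_t\|\le G,\qquad x_{t+1}=\Pi(x_t-\eta_t\hat g_t),\qquad B_t(y)\ge-\tfrac\rho2\|y-x_{t+1}\|^2 .$$
If $L<\infty$, then $\hat g_t=\nabla f_t(x_{t+1})$. Since $\|x_{t+1}-x_t\|\le\eta_tG$,
$$B_t(x_t)-B_t(u_t)\le\Gamma_t+\rho\theta^2\|x_t-x^*\|^2,\qquad \Gamma_t:=G^2\big(\rho\eta_t^2+\min\{2\eta_t,\ L\eta_t^2/2\}\big).$$
Put $d_t=\mathbb E\|x_t-x^*\|^2$. Lemma 1 and the non-expansiveness of $\Pi$ give
$$\mathbb Ef(x_t)-f(x^*)\le\frac{d_t-d_{t+1}}{2\eta_t}+\frac{\eta_tG^2}2+\frac{\Gamma_t}\theta+\Big(\rho\theta-\frac{\mu(1-\theta)}2\Big)d_t.\tag{3}$$

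(a) If $T<\kappa$, then $\Delta_T\ge GD$ and there is nothing to prove. Otherwise, average (3) with constant $\eta$ and $\theta=\min\{1,\sqrt{\Gamma/(\rho D^2)}\}$. The expected error is at most
$$\frac{D^2}{2\eta T}+\frac{\eta G^2}2+\Gamma+2D\sqrt{\rho\Gamma}.$$
Take $\eta=\min\{D/(G\sqrt T),\ D^2/(T\Delta_T)\}$. From $T\ge\kappa$ and $L\ge\rho$ we get $\Delta_T\ge\rho D^2/T$, so $\rho\eta\le1$. Hence $\Gamma\le3G^2\min\{\eta,L\eta^2\}$. The first three terms are at most $C(GD/\sqrt T+\Delta_T)$. The last is at most $C\Delta_T$: use $\Gamma\le3G^2\eta$ if the first expression in $\Delta_T$ is the smaller one, and $\Gamma\le3G^2L\eta^2$ otherwise.

(b) Take $\theta=\mu/(8\rho)$, so that the last coefficient in (3) is at most $-\mu/4$. Multiply (3) by $t$ and sum. The distance terms are at most $\frac\mu8\big(t(t-1)d_t-t(t+1)d_{t+1}\big)$, and they telescope. Moreover,
$$\sum_t t\eta_t\le\frac{4T}\mu,\qquad\sum_tt\rho\eta_t^2\le\frac{16\rho\ln(T+1)}{\mu^2}\le\frac{16T}\mu .$$
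The sum is therefore at most $C\rho G^2T/\mu^2$. Divide by $T(T+1)/2$. □

**Theorem 2** (upper bound for implicit FTRL). *Let Assumptions 1 and 2 hold, and let $T\ge2$. There are weights in (2) for which a fixed convex combination of the iterates has expected error at most*
$$C\Big(\frac{\rho D^2}{\ln T}+\frac{G^2}{\rho\,T^{1/12}}\Big).$$

*Proof.* Let $P_t(z)$ and $P(z)$ minimize $\bar f_t+2\rho\|\cdot-z\|^2$ and $f+2\rho\|\cdot-z\|^2$ over $\mathcal X$, respectively. The first objective is $3\rho$-strongly convex. Hence $P_t$ is $\frac43$-Lipschitz, and replacing one sample moves $P_t(z)$ by at most $2G/(3\rho t)$.

Fix a deterministic $z$. Exchanging each sample with an independent copy gives $\mathbb E(f-\bar f_t)(P_t(z))\le2G^2/(3\rho t)$. So the expected suboptimality of $P_t(z)$ in the second objective is at most this amount. That objective is $4\rho$-strongly convex, which yields
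$$\mathbb E\|P_t(z)-P(z)\|\le G/(\rho\sqrt t).\tag{4}$$

Let $t_0=\lceil\sqrt T\rceil$. Take $(\sigma_t,\alpha_t)=(0,4\rho)$ for $t\le t_0$, and $(4\rho,0)$ afterwards. Then $z_{t_0}=x_1$, and for $t\ge t_0$,
$$x_{t+1}=P_t(z_t),\qquad z_{t+1}=z_t+\frac{x_{t+1}-z_t}{t+1}.$$
Define deterministic points by $\bar z_{t_0}=x_1$, $p_t=P(\bar z_t)$ and $\bar z_{t+1}=\bar z_t+(p_t-\bar z_t)/(t+1)$. Put $e_t=\mathbb E\|z_t-\bar z_t\|$. By (4),
$$\mathbb E\|x_{t+1}-p_t\|\le\frac43e_t+\frac G{\rho\sqrt t},\qquad e_{t+1}\le\Big(1+\frac1{3(t+1)}\Big)e_t+\frac G{\rho\sqrt t\,(t+1)}.$$
For $t_0\le t\le T$ this gives $e_t\le(T/t_0)^{1/3}\cdot2G/(\rho\sqrt{t_0})$. Hence $\mathbb Ef(x_{t+1})\le f(p_t)+4G^2/(\rho T^{1/12})$.

Strong convexity gives $f(p_t)-f(x^*)\le2\rho(\|\bar z_t-x^*\|^2-\|p_t-x^*\|^2)$. By convexity of the squared norm,
$$\frac{f(p_t)-f(x^*)}{t+1}\le2\rho\big(\|\bar z_t-x^*\|^2-\|\bar z_{t+1}-x^*\|^2\big).$$
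Sum over $t_0\le t\le T$, and average the points $x_{t+1}$ with weights $1/(t+1)$. These weights sum to at least $c\ln T$, which proves the claim. □

## 4 Lower bounds

Below, the *hull* is the convex hull of all iterates computed from the $T$ samples. The bounds hold simultaneously for all step-sizes and weights. These may thus be chosen with knowledge of the distribution and of all future samples.

**Theorem 3** (lower bounds for implicit MD). *In (a) and (b), let $T\ge\kappa^4$, $L\ge\kappa^2\rho$ and $\Delta_T\ge130\,GD/\sqrt T$. There are instances satisfying Assumptions 1–3 with the following properties.*

*(a) Let $L=\infty$. The instance has two equally likely losses on a rectangle in $\mathbb R^2$. For every sequence of these losses and all step-sizes in (1), every point of the hull has error at least $c\Delta_T$.*

*(b) Let $L\le\infty$. The instance is finite-dimensional, and its mean has a $\rho$-Lipschitz gradient. With probability at least $1/2$, for all batch sizes and step-sizes, every point of the hull has error at least $c\Delta_T$.*

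*(c) Let $L=\infty$, $\rho\ge10^5\mu>0$ and $T\ge(\rho/\mu)^2$. On a suitable rectangle, the statement in (a) holds with a $\mu$-strongly convex mean and error at least $c\rho G^2/(\mu^2T)$.*

**Theorem 4** (lower bound for implicit FTRL). *For $T\ge2$ there is a finite-dimensional instance satisfying Assumptions 1–3 with $L=\rho$ and the following property. With probability at least $1/2$, for all weights in (2), every point of the hull has error at least $c\min\{\rho D^2/\ln T,\ G^2/\rho\}$.*

Combining Theorems 1–4 with the classical bound of Section 2 gives the minimax rates.

**Corollary 1.** *Consider rules that choose the step-sizes, batch sizes or weights, and an output in the hull, as functions of the sample.*

*For implicit MD with $T\ge\kappa^4$ and $L\ge\kappa^2\rho$, the best worst-case expected error is $\Theta(GD/\sqrt T+\Delta_T)$. For implicit FTRL it is $\Theta(\rho D^2/\ln T)$, once $T$ exceeds a threshold that depends only on $\kappa$.*

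For strongly convex objectives, Theorems 1(b) and 3(c) show that the update (1) costs a factor of order $\rho/\mu$.

We construct the instances in normalized units, starting from $x_1=0$, and rescale them at the end of the section.

**The rippled valley:** Fix parameters $r>0$ and
$$0<\varepsilon\le m\le\min\{r,1/r\}/540,\qquad\ell=m/r,\qquad h=m\ell.\tag{5}$$
Here $r$ controls the negative curvature and $\varepsilon$ the slope of the mean. The ripple has slope of order $m$ and wavelength $2\pi\ell$, and the valley has width of order $h$.

Let $\chi(s)=2s-s|s|$ for $|s|\le1$, and $\chi(s)=\operatorname{sign}s$ otherwise. Let $\varphi$ be a convex function with
$$\varphi'(y)=-2-\frac{24}h\min\{4h,(2h-y)_+\}.$$
Define
$$V(a,y)=\varphi(y)+4h\sin(a/\ell)\,\chi(y/h).$$
Since $\chi$ is odd, the average of $V(a,y)$ and $V(a,-y)$ is the even convex function $\bar\varphi(y)=(\varphi(y)+\varphi(-y))/2$.

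**Lemma 2.** *We have $\partial_aV=4m\cos(a/\ell)\chi(y/h)$ and $2\le-\partial_yV\le98$. Moreover, $-\partial_yV\ge18$ for $y\le h$, and $-\partial_yV=2$ for $y\ge2h$. The function $V$ is convex in $y$ and $8r$-weakly convex, and its gradient is $(33/h)$-Lipschitz.*

*Proof.* The first-order claims hold because $0\le\chi'\le2$, and $\chi'$ vanishes outside $(-1,1)$. The gradient is continuous and piecewise smooth, and $|\partial_{aa}V|\le4r$ everywhere.

For $|y|>h$, we have $\partial_{ay}V=0$ and $0\le\partial_{yy}V\le24/h$. For $|y|<h$, we have $16/h\le\partial_{yy}V\le32/h$ and $|\partial_{ay}V|\le8m/h$. As $m^2/h=r$, the Hessian form in a direction $(p,q)$ is there at least
$$-4rp^2-\frac{16m}h|pq|+\frac{16}hq^2\ge-8rp^2 .$$
The same bounds on the entries give the Lipschitz constant. □

The barriers are the points of
$$K=\{a\in(1/10,1/2):\ \operatorname{dist}(a,2\pi\ell\mathbb Z)\le\pi\ell/6\}.$$
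Two facts about $K$ will be used.

* **(K1)** Every $a$ within $\ell/2$ of $K$ has $\cos(a/\ell)\ge1/2$, because $\pi/6+1/2<\pi/3$.
* **(K2)** The measure of $K$ is at least $(0.4-2\pi\ell)/6>1/16$. So if $s_1=0$ and $\sum_k\big|[s_k,s_{k+1}]\cap K\big|\le1/16$, then every $s_k$ is below $1/2$.

**Two losses in the plane:** Let $m=\varepsilon$, $\beta=\min\{r,1\}/2$ and $\mathcal X=[0,1]\times[-1,1]$. The two losses are $F(a,y)$ and $F(a,-y)$, where
$$F(a,y)=\frac\varepsilon2\big((1-a)^2+y^2\big)+\beta ay+V(a,y).$$
The bilinear term is there to defeat large steps. The mean is $\frac\varepsilon2((1-a)^2+y^2)+\bar\varphi(y)$. It is $\varepsilon$-strongly convex and minimized at $(1,0)$, and points with $a\le1/2$ have error at least $\varepsilon/8$.

**Lemma 3.** *If $T\varepsilon^2\ell\le1/16$, then the iterates $x_1,\dots,x_{T+1}$ of (1) have $a\le1/2$, for every sequence of losses and step-sizes.*

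*Proof.* We use the potential
$$\Phi(a,y)=a+W(y),\qquad W(y)=\varepsilon|y|/3+\beta y^2/12 .$$
Consider a step of size $\eta$ from $(a,y)$ to $(a',y')$, with potentials $\Phi$ and $\Phi'$. By (K2), it suffices to show that $[\Phi,\Phi']\cap K$ has measure at most $\varepsilon h=\varepsilon^2\ell$.

By symmetry in $y$, assume that the loss is $F$. If $a'=0$, then $\Phi'\le W(1)<1/10$ and the interval misses $K$. Otherwise, the optimality conditions give
$$a'-a\le-\eta\,\partial_aF(a',y'),\qquad y'=\min\{1,\ y+\eta s\},\qquad s:=-\partial_yF(a',y').$$
Since $\varepsilon+\beta\le1$, Lemma 2 gives $s\ge1$ always, $s\ge17$ if $y'\le h$, and $s\le3$ if $y'\ge2h$. We always have $\partial_aF(a',y')\ge\beta y'-5\varepsilon$.

Call the step *blocked* if $y'>h$ and $\cos(a'/\ell)\ge1/2$. In that case $\partial_aF(a',y')\ge\varepsilon+\beta y'$. Put $Y=12\varepsilon/\beta$, so that $2h\le Y<1$ by (5). The following cases are exhaustive.

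1. *$y'\le0$.* Then $\eta\le(y'-y)/17$. By convexity of $W$,
$$a'-a\le(y'-y)\big(\varepsilon/3+\beta|y'|/6\big)\le W(y)-W(y').$$
Thus $\Phi'\le\Phi$.

2. *$0<y'\le h$.* Then $a'-a\le5\varepsilon\eta\le\varepsilon(h+|y|)/3$. Thus $\Phi'-\Phi\le\varepsilon h/3+W(h)\le\varepsilon h$.

3. *The step is blocked and $y'<2h$.* Then $a'\le a$, and $\Phi'-\Phi\le W(2h)\le\varepsilon h$.

4. *Either $y'\ge Y$, or the step is blocked and $y'\ge2h$.* In both situations $\partial_aF(a',y')\ge\varepsilon+\beta y'/2=3W'(y')$. Also $W(y')-W(y)\le W'(y')(y'-y)\le3\eta W'(y')$. Thus $\Phi'\le\Phi$.

5. *$h<y'<Y$ and the step is not blocked.* Then $\eta\le y'-y\le Y+|y|$, so
$$a'-\Phi\le5\varepsilon(Y+|y|)-\frac{\beta y^2}{12}\le\frac{135\varepsilon^2}\beta,\qquad\Phi'-a'\le W(Y)=\frac{16\varepsilon^2}\beta .$$
By (5), $\varepsilon^2/\beta\le\ell/270$. Hence $[\Phi,\Phi']$ lies within $\ell/2$ of $a'$. Since $\cos(a'/\ell)<1/2$, the interval misses $K$ by (K1). □

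**Mini-batches and smooth losses:** We now give each sample its own valley, and add coordinates on which large steps overfit. Let
$$R_0=\min\{1,1/r\},\qquad p=\frac{\varepsilon}{264\,r},\qquad n\ge\max\Big\{2T^2,\frac{24}{\varepsilon h}\Big\},\qquad N\ge2p^{-T}.$$
The feasible set consists of the points $(a,y,v)\in[0,1]\times\mathbb R^n\times\mathbb R^N$ with $\|y\|\le1$ and $\|v\|\le R_0$. A sample consists of a uniform index $i\le n$, a uniform sign $\tau$, and Bernoulli$(p)$ variables $\omega_1,\dots,\omega_N$, all independent. Its loss is
$$\frac\varepsilon2\big((1-a)^2+\|v\|^2\big)+V(a,\tau y_i)-22r(2-a)\sum_j\omega_jv_j^2.\tag{6}$$
The Hessian of $(2-a)\sum_j\omega_jv_j^2$ has norm at most $6$ on the feasible set. So the mean,
$$\frac\varepsilon2\big((1-a)^2+\|v\|^2\big)-\frac\varepsilon{12}(2-a)\|v\|^2+\frac1n\sum_i\bar\varphi(y_i),$$
is convex and has a $2\varepsilon$-Lipschitz gradient. It is minimized at $(1,0,0)$, and points with $a\le1/2$ again have error at least $\varepsilon/8$.

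Let $\mathcal E$ be the event that the $T$ indices are distinct and that some coordinate $j_0$ has $\omega_{j_0}=1$ in all $T$ samples. Its probability is at least $1-1/4-e^{-2}>1/2$.

**Lemma 4.** *On $\mathcal E$, take a step of the form (1), of size $\eta$, from any feasible $(a,y,v)$, on the average of any non-empty subset of the losses. The new point $(a',y',v')$ satisfies*
$$a'-a\le5m\eta\,\mathbf 1\{\eta\le1/(10r)\}\le\ell/2 .$$
*This remains true if $V$ is replaced by zero in (6).*

*Proof.* Assume $a'>0$, as otherwise the claim is trivial. Let $q\in[0,R_0^2]$ be the average of $\sum_j\omega_jv_j'^2$ over the subset. Optimality in the first coordinate gives $a'-a\le\eta(5m-22rq)$. This settles the case $\eta\le1/(10r)$.

Let $\eta>1/(10r)$. Comparing $v'$ with $R_0e_{j_0}$, where $e_{j_0}$ is the coordinate vector, gives
$$22r(2-a')(R_0^2-q)\le\varepsilon R_0^2/2+2R_0^2/\eta\le21rR_0^2 .$$
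Hence $22rq\ge rR_0^2=\min\{r,1/r\}\ge5m$, and $a'\le a$. □

**Lemma 5.** *On $\mathcal E$, if $T\varepsilon^2\ell\le1/16$, then all iterates of mini-batch implicit MD have $a\le1/2$.*

*Proof.* Consider a step of size $\eta$ with $b$ samples. Given $a'$, the problem in $y$ is strictly convex by Lemma 2. Its optimality conditions involve a multiplier $\nu\ge0$, with $\|y'\|=1$ if $\nu>0$. Coordinates outside the batch are divided by $1+\nu$. By induction, coordinates that have not yet been sampled are zero.

By uniqueness and symmetry, the $b$ signed coordinates $\tau y'_i$ of the batch have a common value $\bar y$. It satisfies
$$(1+\nu)\bar y=-\frac\eta b\,\partial_yV(a',\bar y)\ge\frac{2\eta}b.\tag{7}$$

Suppose that $a'>a$ and that $[a,a']$ meets $K$. By Lemma 4 and (K1), $\cos(a'/\ell)\ge1/2$. Therefore
$$0<a'-a\le\eta\big(\varepsilon-2m\chi(\bar y/h)\big).$$
Since $\chi(s)\ge\min\{1,s\}$ for $s\ge0$, this forces $\bar y<\varepsilon\ell/2$, and so $b\bar y^2\le1/2$. If $\nu>1$, we would have $1=\|y'\|^2\le1/4+1/2$. Hence $\nu\le1$, and (7) gives $\eta\le b\bar y$.

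It follows that $a'-a\le\varepsilon\eta\le b\varepsilon^2\ell$. The batch sizes sum to at most $T$, so (K2) applies. □

**Implicit FTRL:** Take $m=\varepsilon$ and replace $V$ by zero in (6). The mean remains convex, and points with $a\le1/2$ still have error at least $\varepsilon/8$.

**Lemma 6.** *On $\mathcal E$, all iterates of (2) have $a\le\frac\ell2(\ln T+3)$.*

*Proof.* Let $a_t$ and $\gamma_t$ be the first coordinates of $x_t$ and $z_t$, so that $a_1=\gamma_1=0$. Put $\Lambda_t=\lambda_t/(10r)$, a non-decreasing sequence. Lemma 4, with $\eta=t/\lambda_t$, gives
$$a_{t+1}-\gamma_t\le\frac\ell2w_t,\qquad w_t:=\min\{1,T/\Lambda_t\}\,\mathbf 1\{\Lambda_t\ge1\}.$$
By the definition of $z_{t+1}$, we get $\gamma_{t+1}-\gamma_t\le\frac\ell2(1-\Lambda_t/\Lambda_{t+1})w_t$.

Split the sum $\sum_t(1-\Lambda_t/\Lambda_{t+1})w_t$ into three parts. Terms with $1\le\Lambda_t\le\Lambda_{t+1}<T$ are at most $\ln(\Lambda_{t+1}/\Lambda_t)$, and contribute at most $\ln T$. At most one term has $\Lambda_t<T\le\Lambda_{t+1}$, and it is at most $1$. Terms with $\Lambda_t\ge T$ equal $T(1/\Lambda_t-1/\Lambda_{t+1})$, and contribute at most $1$.

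Thus $\gamma_t\le\frac\ell2(\ln T+2)$, and $a_{t+1}\le\gamma_t+\ell/2$. □

**Proof of Theorems 3 and 4:** By Lemma 2 and the formulas for the losses, each instance above has diameter at most $3$. On a neighborhood of the feasible set, its losses are $150$-Lipschitz and $150r$-weakly convex, with $(150/h)$-Lipschitz gradients. Without $V$, the gradients are $150r$-Lipschitz.

Scale the feasible set by $R$, and replace each loss $F$ by $\frac{GR}{150}F(\cdot/R)$. This only rescales the step-sizes and weights. The new losses are $G$-Lipschitz and $(Gr/R)$-weakly convex, with $G/(Rh)$-Lipschitz gradients. The condition $a\le1/2$ passes to the hull, and it now implies an error of at least $GR\varepsilon/1200$.

*Theorem 3(a) and (b).* Take $R=D/3$, $r=\kappa/300$ and
$$m=\max\Big\{\Big(\frac r{16T}\Big)^{1/3},\ \frac1{10}\sqrt{\frac\rho L}\Big\},\qquad\varepsilon=\Big(\frac r{16Tm}\Big)^{1/2}.$$
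Then $T\varepsilon^2\ell=1/16$. Also $\varepsilon\le m$, with equality if $L=\infty$. Substitution gives $Gr/R\le\rho$, $G/(Rh)\le L$ and $GD\varepsilon\ge\Delta_T/22$.

It remains to check (5). The hypotheses $T\ge\kappa^4$ and $L\ge\kappa^2\rho$ give $mr\le1/540$. The hypothesis on $\Delta_T$ gives $m/r=1/(16T\varepsilon^2)\le1/540$. Now apply Lemmas 3 and 5. In (b), the gradient of the mean is $\rho$-Lipschitz because $\varepsilon\le r$.

*Theorem 3(c).* Take
$$m=\varepsilon=\sqrt{\frac{\rho}{2400\,\mu T}},\qquad R=\frac{\varepsilon G}{150\,\mu},\qquad r=\frac{\rho R}G .$$
The rescaled planar mean is $\mu$-strongly convex. We have $\ell=150\mu/\rho\le1/540$, $mr=\rho^2/(360000\,\mu^2T)\le1/540$ and $T\varepsilon^2\ell=1/16$. Lemma 3 gives an error of at least $GR\varepsilon/1200=c\rho G^2/(\mu^2T)$.

*Theorem 4.* Take $R=D/3$, $r=\kappa/300$ and $m=\varepsilon=\min\{r/(\ln T+3),\ 1/r\}/540$. Then (5) holds, and Lemma 6 gives $a\le1/2$. □

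## 5 Conclusion and future work

Implicit updates and non-convex losses with a convex mean are each harmless on their own. Together they slow MD to $T^{-1/3}$ and FTRL to $1/\log T$, and no choice of step-sizes or weights avoids this.

Our results concern Euclidean regularizers, and the hard instances depend on the horizon. The instances in Theorems 3(b) and 4 also have dimension exponential in $T$ or larger. We have not determined the rates for data-dependent matrix regularizers, for implicit steps combined with momentum, or for parameters outside the ranges in Corollary 1.

## References

[1] A. Agarwal, P. L. Bartlett, P. Ravikumar, and M. J. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Transactions on Information Theory*, 2012.

[2] H. Asi and J. C. Duchi. Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. *SIAM Journal on Optimization*, 2019.

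[3] D. P. Bertsekas. Incremental proximal methods for large scale convex optimization. *Mathematical Programming*, 2011.

[4] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.

[5] Q. Deng and W. Gao. Minibatch and momentum model-based methods for stochastic weakly convex optimization. In *NeurIPS*, 2021.

[6] I. Fatkhullin, N. He, and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.

[7] P. Joulani, A. György, and Cs. Szepesvári. A unified modular analysis of online and stochastic optimization: Adaptivity, optimism, non-convexity. 2016.

[8] P. Joulani, A. György, and Cs. Szepesvári. A modular analysis of adaptive (non-)convex optimization: Optimism, composite objectives, and variational bounds. In *ALT*, 2017.

[9] B. Kulis and P. L. Bartlett. Implicit online learning. In *ICML*, 2010.

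[10] S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

[11] P. Richtárik, A. Sadiev, and Y. Demidovich. A unified theory of stochastic proximal point methods without smoothness. arXiv:2405.15941.

[12] A. Sekhari, K. Sridharan, and S. Kale. SGD: The role of implicit regularization, batch-size and multiple-epochs. In *NeurIPS*, 2021.

[13] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 2010.

[14] J. Wang, W. Wang, and N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. In *COLT*, 2017.
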